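# Deterministic Bank Conflict Free Simulation of Shared Memory with Sublogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that PRAM algorithms with enough parallelism can be made bank conflict free, deterministically, at less than logarithmic cost. A machine with $w$ threads and $w$ memory banks can simulate $T$ steps of a $p$-processor CRCW PRAM in $O(T\frac pw\log^{3/4+\varepsilon}w)$ time, for any fixed $\varepsilon>0$. We assume that $p\ge w^4$, that $p$ and the PRAM's memory are polynomial in $w$, and that words have $O(\log w)$ bits. The bound is amortized over the steps, counts all computation, and holds for every input. The simulation uses polynomial space and input-independent tables, whose existence is proved by the probabilistic method. Its overhead is below the $\Omega(\log w/\log\log w)$ lower bound that Upfal and Wigderson proved for simulations based on copies of the variables.

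## 1 Introduction

The shared memory of a GPU is divided into banks, and simultaneous accesses to one bank are served one after another. Sitchinava and Weichert [13] observed that such *bank conflicts* make running times hard to predict, and designed a sorting algorithm that has none. Their work raises a general question: what does it cost to remove the bank conflicts from an arbitrary algorithm, with a guarantee for every input?

### 1.1 Brief introduction to the model

We use the Discrete Memory Machine [11] in the form studied by Afshani and Sitchinava [1]. It has $w$ synchronous threads and $w$ banks, where $w$ is a power of two. Words have $\Theta(\log w)$ bits, and each thread has $O(1)$ registers. In one time step a thread performs one word operation or accesses one cell of any bank. An algorithm is *bank conflict free* if no two threads ever access the same bank in the same step.

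The task is to maintain an array of $S$ words, initially zero. A *request* reads an entry, overwrites it, or adds to it and returns the sum. Requests arrive in *pages* of $n=w^4$. Each page must be answered, as if its requests were executed in order, before the next page arrives. An algorithm has *overhead* $c$ if it serves every sequence of pages with $m$ requests in total in time at most $cm/w$.

### 1.2 Effects of banks on colored prefix sums

The motivating example of [13] is *colored prefix sums*: each element has one of $d$ colors, and a running sum is wanted for each color. With few colors, every thread can keep all $d$ counters in its own bank. This gives the running time independent of $d$ reported in [13] for $d\le16$.

Now let the elements arrive page by page, and let $d$ be much larger than a page. This is our problem with $S=d$. If each counter has one location, a whole page can fall into one bank. If each counter has many copies, updates become expensive.

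### 1.3 Past work on simulating shared memory

Mehlhorn and Vishkin [10] studied hashing and replication for this problem. With random hashing and polynomially more requests than banks, constant overhead is possible with high probability [9].

For deterministic algorithms and polynomial memory, Upfal and Wigderson [14] obtained overhead $O(\log w(\log\log w)^2)$ by accessing a majority of the copies of each variable. Alt, Hagerup, Mehlhorn and Preparata [2] improved this to $O(\log w)$. Both results use non-explicit memory maps, allow contention at a bank, and need only $w$ requests per step.

Upfal and Wigderson also proved a lower bound by counting copies. Call an algorithm *copy-based* if a written value can be recovered only from a cell or register that holds a copy of that value alone. Large pages do not weaken their argument, which we recall in Appendix B.

**Proposition 1 (after [14]).** *If $S\ge w^5$, every deterministic copy-based algorithm has overhead $\Omega(\log w/\log\log w)$.*

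Coding has been used to reduce the space of deterministic simulations [3] and in memory controllers [8]. Batch codes [7] balance arbitrary reads of static data. Codes can be made updatable by keeping a logarithmic hierarchy of them [4, 5], but a read then visits every level. A related obstruction is known for external-memory dictionaries, where buffering the updates forces slow queries [6, 15]. To our knowledge, no earlier deterministic simulation goes below Proposition 1, with or without coding.

### 1.4 Contributions

**Theorem 1.** *Fix constants $a\ge4$ and $\varepsilon>0$, and let $S\le w^a$. There is a deterministic bank conflict free algorithm that serves pages of $w^4$ requests with overhead $O(\log^{3/4+\varepsilon}w)$. It uses $w^{O(1)}$ cells, whose initial content does not depend on the requests.*

**Corollary 1.** *With the same space and initialization, the following can be done deterministically and without bank conflicts.*

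1. *Simulate $T$ steps of a priority CRCW PRAM with $w^4\le p\le w^a$ processors and at most $w^a$ cells of $O(\log w)$ bits, in $O(T\frac pw\log^{3/4+\varepsilon}w)$ time. Writing the input into the PRAM's memory counts toward $T$.*
2. *Compute the colored prefix sums of $m$ elements with at most $w^a$ colors and word-sized sums, online in pages of $w^4$, in $O(\frac mw\log^{3/4+\varepsilon}w)$ time.*

The main new idea is to let one replicated write update many levels of a hierarchical dictionary. A word passes through the levels, collects a short field from each, and is written only at the end. The result is asymptotic, and we make no claim about its speed on current hardware.

## 2 Algorithmic Framework

Let $L=\log_2w$, and assume that $w$ is sufficiently large. *Work* means $w$ times the running time. Fix an integer $t\ge\max(3,8/\varepsilon)$, let $s$ be the smallest power of two with $s^t\ge L^2$, and put
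$$\ell=s^t=\Theta(L^2),\qquad \delta=\frac1{16s},\qquad \sigma=s^2=O(L^{\varepsilon/2}).$$

Each thread keeps a copy of all fixed tables in its own bank. In particular, any fixed function of $O(1)$ words can be evaluated in constant time.

### 2.1 Lists

As in [13], we view memory as a matrix with one row per bank. Threads can work on their own rows without conflicts, and a $w\times w$ tile can be transposed along its diagonals in $O(w)$ time.

A *list* consists of records of $O(1)$ words, spread evenly over the rows. A list of $m$ records with $O(L)$-bit keys can be sorted into row-major or column-major order in $O(m+n)$ work. Indeed, when rows have at least $w^2$ entries, a constant number of row sorts and layout conversions suffices [1, Lemma 1], and the rows can be radix sorted.

Prefix sums take the same work. We can therefore join lists, remove duplicates, and distribute small independent tasks evenly among the threads. If every thread holds a vector of $v\ge w$ counters, transpositions give all threads the sum of these vectors in $O(v)$ time.

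### 2.2 Deferred writes

The cells used in Sections 2.4 and 3.2 are changed only by *posting* a list of writes to distinct cells. A posted write may reach its bank later.

**Lemma 1.** *Posting $m$ writes takes $O(\sigma(m+n))$ amortized work. Between postings, all threads know a set $B$ of at most $\delta w$ banks such that every other bank is up to date. The latest posted value of any single cell can be found in $O(w)$ time.*

*Proof.* Add fewer than $w^2$ dummy writes so that the number destined for each bank is a multiple of $w$. Sort by destination into column-major order. Each thread appends the writes in its row to $w$ local FIFO queues, one per destination. For each destination, all threads then have queues of the same length.

While more than $\delta w$ destinations have nonempty queues, every thread removes the head of each nonempty queue. One transposition brings these writes to their banks, where they are executed. This takes $O(w^2)$ work and removes more than $\delta w^2$ writes, which gives the amortized bound. Let $B$ be the set of destinations whose queues remain nonempty.

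When a thread enqueues a write, it also stores the value and a timestamp in a local array indexed by the target cell. To find the value of one cell, consult all $w$ arrays and take the newest entry. If there is none, the cell has its initial value. ∎

### 2.3 Reading with choices

An *option* is a tuple of at most $s$ banks, and a *menu* is a sequence of options. Fix a collection of menus of total size $O(w^3)$. An *item* names $O(1)$ menus. It is *served* by choosing one option from these menus and reading a specified cell for each entry of the option.

**Lemma 2.** *Given $m$ items, $O(\sigma(m+n))$ work suffices to find a set $H$ of at most $2\delta w$ banks and to serve every item that has an option disjoint from $H$. Only up-to-date banks are read.*

*Proof.* Pad $m$ to a multiple of $n$ and start with $H=B$. Process the items in $w$ rounds of $m/w$ items. Each item takes an option that avoids the current $H$, if it has one. After each round, add to $H$ every bank that has been assigned at least $sm/(\delta w)$ reads so far. At most $\delta w$ banks are added in total. No bank is assigned more than $sm/(\delta w)+sm/w=O(\sigma m/w)$ reads.

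To find options quickly, each thread keeps a pointer into every menu and advances it whenever the option it points to is found to meet $H$. Since $H$ only grows, a thread spends $O(s)$ time per item and $O(w^3)$ time in total on the pointers. Summing the loads takes $O(w)$ time per round.

Finally, add dummy reads to make all loads equal, and sort the reads by bank into row-major order. Each thread executes the reads of its own bank, and the results are sorted back. ∎

### 2.4 Coded memory

The next construction combines Reed–Muller codes with random placement, as batch codes do [7].

**Lemma 3.** *Polynomially many blocks of $\Theta(L^2)$ words can be stored so that writing $m$ blocks takes $O(\sigma(mL^2+n))$ amortized work, and reading any $m$ words takes $O(\sigma(m+n))$ work.*

*Proof.* Regard words as vectors over $\mathbb F_s$, and fix $A\subseteq\mathbb F_s$ with $|A|=\lfloor(s-2)/t\rfloor+1$. A block is a function from $A^t$ to words, so it has $\Theta(\ell)$ words. Its codeword is its extension to $\mathbb F_s^t$ by the polynomial of degree less than $|A|$ in each variable. Extending one coordinate at a time takes $O(s\ell)$ operations.

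The total degree is at most $s-2$, so the values on any line sum to zero. Thus each word can be recovered from the other $s-1$ points of any line through its position.

A *layout* maps $\mathbb F_s^t$ to the banks. A set of banks *spoils* a layout if it receives at least $\ell/s$ of the points. We fix $w^2$ layouts and assign $k=O(1)$ of them to each block, so that:

- **(a)** every set of at most $2\delta w$ banks spoils fewer than $w$ layouts;
- **(b)** for every set of at most $w$ layouts, fewer than $w$ blocks have all their layouts in that set.

Appendix A shows that such a choice exists. To write a block, post its codeword once for each of its layouts.

To read, remove duplicate requests and apply Lemma 2. There is one menu for each layout and point, and its options are the lines through that point with the point removed. The menus have total size at most $w^2\ell^2$.

Each menu has $(\ell-1)/(s-1)\ge\ell/s$ options, which are disjoint as sets of points. If $H$ does not spoil the layout, one of them avoids $H$. By (a) and (b), fewer than $w\ell$ words remain unserved. Fetch these one at a time by Lemma 1, in $O(w^2\ell)=O(n/w)$ time. ∎

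An *index* stores a partition of the $O(L)$-bit keys into intervals, each with a label of $O(1)$ words. It can be refined by replacing intervals with subintervals. A *catalog* is a static sorted list that supports predecessor search.

**Lemma 4.** *Creating $m$ intervals in an index takes $O(\sigma(mL^3+n))$ amortized work. Storing a catalog of $m$ records takes $O(\sigma(m+n))$ amortized work. Any $m$ searches in indexes and catalogs take $O(\sigma(m+n)\log L)$ work.*

*Proof.* Give each node of the complete binary trie on the keys its own block, initially zero. For a new interval, write its label at its maximal dyadic subintervals, and write "split" at their proper ancestors. This changes $O(L)$ blocks. Every root-to-leaf path then consists of split nodes, one label, and zeros. A binary search on the depth finds the label, as in [16].

For a catalog, store the records consecutively and put every $L^3$-th key into a new index. A search ends with a binary search among $L^3$ records. ∎

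## 3 Bank Conflict Free Simulation

We keep $O(\sqrt L)$ dictionaries for exponentially growing windows of time. Their contents are appended to coded memory, which is cheap. The difficulty is to find the newest version of a piece of a dictionary.

At each level, an $O(\sqrt L)$-bit timestamp identifies that version. To remain readable when some banks are unavailable, the timestamp is replicated $\Theta(L^{3/4})$ times. Doing this separately at every level would be too expensive. But one timestamp from each level fits into $O(1)$ words, so the levels can share the cost.

Sharing lets the input steer these words into a few banks as they descend through the levels. We limit this effect by giving each level a choice among $\Theta(L^{1/4})$ words.

### 3.1 Levels

We may assume that $S\ge n$ is a power of two. Choose powers of two
$$\lambda=2^{\lceil\sqrt L\rceil},\qquad q=\Theta(L^{1/4}),\qquad \beta=\Theta(L^3).$$
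Put $N_j=n\lambda^j$, and let $D=O(\sqrt L)$ be least with $N_D\ge4S$. Until Section 3.5 we consider sequences of fewer than $N_D$ requests, and we measure time by the number of requests served.

For $1\le j\le D$, *level $j$* divides the sequence into *periods* of $N_j$ requests. Each period consists of $\lambda$ *runs* of $N_{j-1}$ requests, numbered from 1. A run of level 1 is a page. For $j>1$, a run of level $j$ is a period of level $j-1$.

Level $j$ stores every address requested in the completed runs of its current period, with its value at the end of those runs. Addresses that were only read are included. At the end of a period, the level starts again empty.

To serve a page, search levels $1,2,\dots,D$ for each distinct address, and stop at the first level that contains it. This gives the current value, which is zero if no level contains the address. A sort and a segmented prefix computation then give the answers and the new values. Afterwards, all levels whose runs have ended are updated, in increasing order of $j$.

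### 3.2 Sharing writes between levels

Define
$$\rho=\lceil2\beta\lambda^{2/q}\rceil,\qquad K_j=(2\rho)^{D-j+1}.$$
Let $r$ be the least even integer with $r\ge\max(L^{3/4},\,2\log_2(\beta K_1))$, and put $P=w2^r$. Since $\log K_1=O(D\log L+L/q)$, we have $r=\Theta(L^{3/4})$ and $P=w^{1+o(1)}$.

*Cards.* Fix $P$ *patterns*, each a tuple of $r$ banks. *Card* number $i$ has pattern $i\bmod P$ and owns a cell in each bank of that pattern. Its content consists of $D$ fields, each holding zero or a run number. This is $O(D\log\lambda)=O(L)$ bits, which we treat as one cell.

A card travels as a record of its number and content. Its own cells remain zero until it is *posted*, which happens at most once and writes the content to all $r$ cells. *Fresh* cards have the next unused consecutive numbers and zero content.

*Pools.* In each period, level $j$ has a *pool* of $8N_j$ cards. The first pool is fresh. A pool is sorted by pattern, permuted by a fixed permutation $\pi_j$, cut into $4N_j/\beta$ *strips* of $2\beta$ cards, and stored in coded memory. By Appendix A, we can choose the patterns and permutations so that:

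- **(c)** every set of at most $w/4$ banks contains fewer than $w$ patterns entirely;
- **(d)** if $Y$ is a union of at most $P$ intervals of positions in the sorted pool and $|Y|\le8N_j/\rho$, then fewer than $N_{j-1}/\lambda$ strips receive $q$ or more positions of $Y$.

*Marking.* At the end of a run, at most $N_{j-1}$ strips each ask for one mark. No strip asks more than $\beta$ times in a period (Section 3.3). To *mark* a card is to put the run number into its field $j$.

Let $u=N_{j-1}/P$. Process the strips in $P$ rounds of at most $u$ strips. Each strip marks one of its first $q$ unmarked cards whose pattern is *open*. All patterns are open at first, and after each round we close those that have been chosen at least $\rho K_ju$ times in this run.

If all $q$ patterns are closed, the strip marks its first unmarked card anyway. This *exceptional* card is posted immediately, and a fresh card is passed down in its place.

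*Passing cards down.* Each level also has a FIFO queue of cards. At the end of a run, it passes down exactly $8N_{j-1}$ cards: one for each mark, and the rest from the front of the queue. For $j>1$ they become the next pool of level $j-1$. For $j=1$ they are posted.

After the last run of a period, the unmarked cards of the pool are sorted by pattern and dealt cyclically into $\lambda$ piles. The piles are appended to the queue one after another. The initial queue consists of $8N_j$ fresh cards, arranged in the same way.

**Lemma 5.**

1. *A card marked by level $j$ at time $\tau$ is posted by time $\tau+4N_{j-1}$.*
2. *A pool of level $j$ has at most $K_jN_j/P$ cards of any one pattern.*
3. *Handling and posting the cards takes $O(\sigma(Dq+r))$ amortized work per request.*

*Proof.* (1) In a period with $M\le N_j$ marks, the queue loses $8N_j-M\ge7N_j$ cards and then gains the same number. So it starts every period with $8N_j$ cards and never runs short. Every card leaves the queue within two periods.

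Hence a card that enters a pool of level $i$ leaves that level within time $3N_i$. The claim follows from $3(N_{j-1}+\dots+N_1)\le4N_{j-1}$.

(2) The claim holds for fresh pools, since $K_j\ge8$. Assume it for all pools of level $j$. Fix a pattern and count its cards among those passed down in one run.

- There are at most $\rho K_ju+u$ marked cards, because the pattern is closed after the round in which it reaches its limit.
- There are at most $u$ fresh replacements.
- There are at most $3K_ju$ cards from the queue. Each pile has at least $7N_{j-1}$ cards, so the removed cards meet at most three piles. Each pile has at most $K_ju$ cards of the pattern.

The total is at most $2\rho K_ju=K_{j-1}N_{j-1}/P$, as required.

(3) At most $P/(\rho K_j)$ patterns are closed in a run. By (2), their cards occupy at most $N_j/\rho$ positions of the sorted pool, in at most $P$ intervals. By (d), the run has fewer than $N_{j-1}/\lambda$ exceptional cards. So at most $8+D/\lambda=O(1)$ cards are posted per request, each at cost $O(\sigma r)$.

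Reading the candidate cards takes $O(\sigma qN_{j-1})$ work per run. Summing the pattern counters over all rounds takes $O(P^2)=O(n/w)$ time. The remaining operations are sorts, scans and accesses to coded memory, with $O(\sigma)$ work per request and level. ∎

### 3.3 Updating a level

Each period of level $j$ has its own fixed function $h:[S]\to[N_j/\beta]$, chosen in Lemma 8. The *key* of address $x$ is $(h(x),x)$.

An index partitions the keys into intervals called *buckets*. Initially there is one bucket for each value of $h$. These initial indexes, for all periods, are part of the initial memory content, as are the first pools and queues.

Buckets are numbered in order of creation, and bucket $i$ owns strip $i$. A bucket keeps its keys and values in a 2–3 tree in coded memory, updated by path copying [12]. Its *state* consists of:

- the root of its tree;
- the number of records it has received since its creation;
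- the set of marked positions in its strip.

Fewer than $q$ unmarked cards precede any marked card. So the marked set takes $O(q\log\beta)$ bits, and the state takes $O(1)$ words. The label of a bucket in the index gives its number, its interval and its initial state.

*Updating buckets.* The first request for an address in a run of level $j$ misses all lower levels, so it searches level $j$. We save the label and the state found by that search. They remain valid until the run ends.

At the end of the run, form one record for each distinct address, containing its key, its last value and the saved information. Sort the records by key. For each bucket that receives records, let $m$ be the total number it has received since its creation, including these.

- If $m<\beta$, insert the records into its tree, replacing old values of equal keys. Then mark one card of its strip.
- If $m\ge\beta$, the bucket now has at most $\beta+m$ keys. Replace it by at most $3m/\beta$ new buckets with at most $\beta$ keys each, and refine the index.

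A period therefore has at most $N_j/\beta+3N_j/\beta$ buckets, so there are enough strips. Each strip gets fewer than $\beta$ marks.

*Recording the run.* The *run catalog* lists the number and new state of every bucket that made a mark in the run.

We also keep a backup for use when cards cannot be read. For $i\ge0$, a *group* is an aligned interval of $2^i$ runs. When a group is complete, we build its *group catalog*: the sorted list of pairs (bucket number, run number) for all marks made in the group.

Group catalogs are packed, in the spirit of [6]. Divide the bucket numbers into at most $N_{j-1}$ chunks of $\lambda$ consecutive numbers. Within a chunk, a pair takes $O(\log\lambda)$ bits. A record holds a chunk number and $\Theta(\sqrt L)$ consecutive pairs of that chunk, except that the last record of a chunk may hold fewer. The key of a record is its first pair.

**Lemma 6.** *Updating the buckets and catalogs takes $O(\sigma\log L)$ amortized work per request and level.*

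*Proof.* If $m<\beta$, fetch the search paths of the new keys, and let one thread perform the insertions for that bucket. The insertions touch only these paths and newly created nodes. All new nodes are then appended to coded memory together. This reads and writes $O(\log\beta)$ words per record.

If $m\ge\beta$, fetch the $O(\beta)$ nodes of the old tree, sort its keys with the new records, and let one thread build each new tree. This handles $O(m)$ words. Refining the index costs $O(\sigma L^3m/\beta)=O(\sigma m)$. In both cases all buckets are processed together, with $O(\log L)$ calls to the routines of Section 2.

A group of $2^i$ runs has $O(2^iN_{j-1}/\sqrt L+N_{j-1})$ packed records. For $i=0$ they are obtained from the run catalog. For $i>0$, sort the records of the two halves by chunk, and merge each chunk within one thread. A chunk has at most $\lambda^2=w^{o(1)}$ pairs, so these tasks can be distributed evenly. With table lookups, merging takes constant time per packed record.

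One such group is completed every $2^i$ runs. The amortized work per request is therefore
$$O\Big(\sigma\sum_{i=0}^{\log\lambda}\big(L^{-1/2}+2^{-i}\big)\Big)=O(\sigma).\qquad∎$$

### 3.4 Searching a level

The following steps are performed together for all addresses of a page that reach level $j$.

1. Find the bucket in the index.
2. Look for it in the catalogs of the last four completed runs of the period, or of all completed runs if there are fewer. If it occurs, take its newest state and go to step 5.
3. Divide its strip into segments of $q$ cards. By binary search, find the last segment containing a card with nonzero field $j$. If there is none, take the initial state. Otherwise choose such a card $C$ in that segment, and fetch the bucket's state from the run named by $C$. Read the cards that precede $C$ and are unmarked in this state. Fetch the state from the latest run named by any card read.
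4. If some card needed in step 3 could not be read, the search has *failed*. Split the completed runs into at most $\log\lambda$ groups, and search their catalogs for the bucket's latest mark. Fetch the state from that run, or take the initial state if there is no mark.
5. Search the bucket's tree.

Cards are read with Lemma 2. Each pattern is a menu whose options are its $r$ individual banks. Step 3 makes $O(\log\beta)$ such calls, each with at most $qn$ items.

**Lemma 7.** *The search finds the current state of every bucket it visits. If $f$ searches fail, it takes $O(\sigma(qn+f\sqrt L)\log L)$ work.*

*Proof.* Only the correctness of step 3 needs an argument. If step 2 did not find the bucket, all its marks are at least $4N_{j-1}$ requests old. By Lemma 5(1) they have been posted. The unmarked cards of the strip are still in the pool, so their cells are zero. Thus field $j$ shows exactly which cards are marked, and when.

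Fewer than $q$ unmarked cards precede any marked card. Hence the segments containing marks form a prefix of the strip, and the binary search is valid.

Consider a card marked after $C$. If it precedes $C$, it is one of the fewer than $q$ preceding cards that were unmarked in the fetched state. If it follows $C$, it lies in the same segment as $C$. In either case it is read, so the latest mark is found.

The work bound follows from Lemmas 2–4. ∎

### 3.5 Analysis

It remains to bound the number of failures for all inputs at once.

**Lemma 8.** *The functions $h$ can be chosen so that every sequence of $m<N_D$ requests causes $O(mL^{1/4}\log L)$ failed searches, summed over all levels.*

*Proof.* Fix the sequence of addresses, and choose all values of all the functions $h$ independently and uniformly. The buckets, marks and pools depend only on these choices and on the addresses.

Call an address of a page *new* for level $j$ if no earlier page of the current period requested it. An address that reaches level $j$ and is not new is found there. Such searches account for at most $m$ failures in total.

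For a set $H$ of at most $w/4$ banks, call a bucket *exposed* if its strip contains a card whose pattern lies inside $H$. For a given page and level, let $F_H$ count the distinct new addresses whose buckets are exposed, and let $F=\max_HF_H$. Each call to Lemma 2 for cards makes at most $F$ searches for new addresses fail. It therefore suffices to prove $\sum F=O(mL^{1/4})$, where the sum is over all pages and levels.

Reveal hash values when they are first used, page by page and level by level. Condition on everything revealed before the given page reaches level $j$. This fixes the level's buckets and pool, while the hash values of the new addresses are still independent and uniform.

Fix $H$. By (c) and Lemma 5(2), at most $wK_jN_j/P=2^{-r}K_jN_j$ buckets are exposed. Each bucket lies within one of the $N_j/\beta$ hash values. So a new address falls into an exposed bucket with probability at most
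$$\beta K_j2^{-r}\le2^{-r/2}.$$
Under the conditioning, it follows that
$$\mathbb E\big[2^{rF/2}\big]\le\sum_H\mathbb E\big[2^{rF_H/2}\big]\le2^w\big(1+2^{-r/2}2^{r/2}\big)^n\le4^n.$$

Applying this successively to the $Dm/n$ pairs of a page and a level gives $\mathbb E[2^{(r/2)\sum F}]\le4^{Dm}$. By Markov's inequality,
$$\Pr\Big[\frac r2\sum F>m(2D+\log_2S+1)\Big]\le(2S)^{-m}.$$

There are $S^m$ address sequences of length $m$, and $\sum_{m\ge n}2^{-m}<1$. So one choice of the functions gives $\sum F=O(mL/r)=O(mL^{1/4})$ for every sequence. ∎

*Proof of Theorem 1.* Fix tables satisfying (a)–(d), and then functions as in Lemma 8. For fewer than $N_D$ requests, the amortized work per request is as follows.

| Task | Work | Lemmas |
|---|---|---|
| Handling and posting cards | $O(\sigma(Dq+r))$ | 5 |
| Updating buckets and catalogs | $O(\sigma D\log L)$ | 6 |
| Searching the levels | $O(\sigma Dq\log L)$ | 7 |
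| Completing failed searches | $O(\sigma L^{3/4}\log^2L)$ | 7, 8 |

The sum is $O(\sigma L^{3/4}\log^2L)=O(L^{3/4+\varepsilon})$. Every memory access belongs to a row operation or to a routine of Section 2.1, so there are no bank conflicts. All tables, indexes and queues have polynomial size.

For longer sequences, restart after every $S$ requests. Read all $S$ values into a separate list, restore the initial memory content, and write the values back. The structure then sees at most $3S<N_D$ requests between restorations.

To restore the memory, each thread logs the old content of every cell it overwrites, and the steps are undone in reverse order. Undoing a conflict free step is conflict free. Restarting thus changes the total time by only a constant factor. ∎

*Proof of Corollary 1.* Divide the PRAM's processors evenly among the threads. Serve each PRAM step as $\lceil p/n\rceil$ pages of reads followed by $\lceil p/n\rceil$ pages of writes, padded with dummy reads. Order the writes by increasing priority. For colored prefix sums, each element is one addition to the entry of its color. ∎

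## 4 Conclusion

For polynomial memory and pages of $w^4$ requests, bank conflicts can be removed deterministically with amortized overhead $O(\log^{3/4+\varepsilon}w)$. In this setting, the lower bound of Upfal and Wigderson is therefore a limitation of copy-based storage and does not extend to all algorithms.

We do not claim that the exponent $3/4$ is optimal. Our construction also leaves open whether the bound can be met on every individual page, with pages of only $w$ requests, or with explicit tables.

## Appendix A: Existence of the Tables

In each case, independent uniform choices succeed with probability $1-o(1)$.

*(a) Layouts.* A fixed set of at most $2\delta w$ banks spoils a random layout with probability at most
$$\binom{\ell}{\ell/s}(2\delta)^{\ell/s}\le(e/8)^{\ell/s}\le w^{-3},$$
since $\ell/s\ge L^{4/3}$. It spoils $w$ of the $w^2$ layouts with probability at most $(w^2w^{-3})^w=w^{-w}$. There are at most $2^w$ sets of banks.

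*(b) Assigning layouts.* Choose the constant $k$ so that there are at most $w^{k-3}$ blocks. A fixed set of $w$ layouts contains all $k$ layouts of a given block with probability $w^{-k}$. It does so for $w$ blocks with probability at most $w^{-3w}$. There are at most $w^{2w}$ such sets, and every smaller set is contained in one of them.

*(c) Patterns.* A fixed set of at most $w/4$ banks contains $w$ of the patterns with probability at most
$$\binom Pw4^{-rw}\le(e2^{-r})^w\le4^{-w}.$$
Again there are at most $2^w$ sets.

*(d) Permutations.* Fix $Y$ and put $m=N_{j-1}/\lambda=N_j/\lambda^2$. Any $qm$ specified places all receive positions of $Y$ with probability at most $\rho^{-qm}$. So the probability that some $m$ strips each receive at least $q$ of them is at most
$$\binom{4N_j/\beta}{m}\Big(\frac{2\beta}{\rho}\Big)^{qm}\le\Big(\frac{4e\lambda^2}{\beta}\Big)^m\lambda^{-2m}\le2^{-m}.$$
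There are at most $(8N_j+1)^{2P}=2^{O(PL)}$ choices of $Y$. The union bound applies because $m\ge w^4/\lambda$, while $PL=w^{1+o(1)}$.

## Appendix B: Proof of Proposition 1

This is the argument of [14], applied to pages. It suffices to take $S=w^5$. Suppose that the overhead is at most an integer $c\le L$.

Write all $S$ addresses, and then issue $S/n$ pages of reads, chosen as described below. The algorithm makes at most $2cS$ memory accesses in total. Hence, before each read page, at least $S/2$ addresses have at most $4c$ copies in the banks.

A random set of $\lfloor w/(4c)\rfloor$ banks contains all copies of such an address with probability at least $(8c)^{-4c}$. If $(8c)^{4c}\le S/(4n)$, some set of this size therefore contains all copies of at least $2n$ addresses. Request $n$ of these addresses that are not held in registers. Serving the page takes at least $4cn/w$ time.

The read pages then take at least $4cS/w$ time in total, contradicting the bound $2cS/w$. So $(8c)^{4c}>w/4$, which gives $c=\Omega(\log w/\log\log w)$. ∎
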